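# LTL Specifications of Memoryless FOND⁺ Solutions: An Exponential Lower Bound and a Dichotomy

Claude

*Autonomous unpublished manuscript*

## Abstract

FOND⁺ planning extends non-deterministic planning with conditional fairness assumptions $A/B$. Its translation into LTL has a conjunct for every state. We ask whether a smaller formula can single out the same memoryless solutions, even if it does not express fairness itself.

We construct problems of size $\mathrm{poly}(n)$, with $N=2^n\,\mathrm{poly}(n)$ reachable states, for which every such formula has size at least $\sqrt N/\mathrm{polylog}\,N$. If failing policies must have counterexamples of length quasi-polynomial in $N$, the bound rises to $N/\mathrm{polylog}\,N$, which matches the known translation up to polylogarithmic factors. Neither bound needs a complexity assumption. In contrast, the memoryless solutions of every strong-cyclic problem are captured by an LTL formula of polynomial size. The results yield a dichotomy: a fixed pattern of assumptions admits polynomial formulas exactly when it cannot make fair and adversarial actions recur together.

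## Introduction

In fully observable non-deterministic (FOND) planning, whether a policy is a solution depends on what is assumed about the outcomes of actions. Strong planning assumes nothing, and strong-cyclic planning assumes that all actions are fair (Cimatti et al. 2003). Qualitative numerical problems (QNPs) assume that the decrements of a variable are fair once its increments cease (Srivastava et al. 2011). Rodriguez et al. (2021, 2022) unify these models in FOND⁺ planning, where the assumptions are part of the input and can be combined.

They also present FOND⁺ as a special case of planning under LTL assumptions (Aminof et al. 2019). Their translation spells out fairness state by state, so it is exponential in the size of the problem. They ask whether a more economical fragment of LTL, such as GR(1), could be used.

In this work, we study how far the translation can be improved, in any fragment. We require only that it preserve the set of solutions, which is the sense in which the three models above are special cases of FOND⁺. As in FOND⁺, policies are memoryless. The requirement is weak: the formula may accept some fair trajectories that miss the goal, and reject some unfair ones, provided that its verdict on each policy is right.

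We show that this freedom removes the exponential cost for strong-cyclic planning. A trajectory trapped away from the goal can use its non-deterministic choices to write down a proof that it is trapped, and a small formula can check the proof. More generally, the formula size is polynomial in the problem and in a parameter that we call the *mixing number*.

We then show that the cost is unavoidable when fair and adversarial actions are combined. This holds already for Dual FOND problems (Geffner and Geffner 2018), which have a single assumption $A/\emptyset$. In our examples, a trajectory can keep gathering evidence only at states where the policy lets it continue. A formula must therefore carry out a *monotone* computation, and monotone computations admit unconditional space lower bounds.

We first review FOND⁺ planning, define specifications, and give an example. We then prove the upper bound, the lower bounds, and the dichotomy, and close with related work.

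## FOND⁺ Planning

A FOND problem $P$ has atoms $At$, an initial state, actions $Act$, and a conjunctive goal $G$. Actions have literals as preconditions, and effects $\mathit{oneof}(E_1,\dots,E_j)$ where each $E_i$ is a set of literals. The successors of state $s$ under action $a$ form the set $F(a,s)$. We write $N$ for the number of reachable states.

A policy $\pi$ is a partial map from non-goal states to actions. Its policy graph has an edge from $s$ to each state in $F(\pi(s),s)$. A $\pi$-trajectory is a path in this graph from the initial state. We consider only maximal trajectories, which are infinite or end at a state with no outgoing edge. A state or transition is **recurrent** in a trajectory if it occurs infinitely often.

**Definition 1** (Rodriguez et al. 2021). A **FOND⁺ problem** $P_c=\langle P,C\rangle$ adds to $P$ a set $C$ of assumptions $A/B$, where $A$ is a set of non-deterministic actions and $B$ is a disjoint set of actions.

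1. An action $a$ is **fair for** $I\subseteq Act$ if $a\in A$ and $B\cap I=\emptyset$ for some $A/B\in C$. It is **fair in** a trajectory if it is fair for the set of actions that occur infinitely often there.
2. A $\pi$-trajectory is **fair** if, at each recurrent state whose action is fair, all outgoing transitions are recurrent.
3. The policy $\pi$ **solves** $P_c$ if all its fair trajectories reach the goal.

Strong planning is the case $C=\emptyset$. Strong-cyclic planning is the case $C=\{A/\emptyset\}$ with all non-deterministic actions in $A$. A QNP has one assumption per numerical variable, with its decrements in $A$ and its increments in $B$.

## LTL Specifications

We read a trajectory as an infinite word over the propositions $At\cup Act$. Each position shows a state and the action done there. A finite trajectory repeats its last state forever, with no action. A word $uv^\omega$ is a **lasso** of length $|uv|$.

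**Definition 2** (Specifications). An LTL formula $\varphi$ over $At\cup Act$ is a **specification** of $P_c$ if, for every policy $\pi$,
$$\pi\text{ solves }P_c\iff\text{all $\pi$-trajectories satisfy }\varphi .$$
It has **counterexamples of length $L$** if every non-solution has a trajectory that violates $\varphi$ and is a lasso of length at most $L$.

The translation of Rodriguez et al. amounts to the specification
$$\Big[\bigwedge_{A/B\in C}\ \bigwedge_{a\in A}\ \bigwedge_{s}\ \bigwedge_{s'\in F(a,s)}\big(\Box\Diamond(s\wedge a)\wedge\neg\Box\Diamond B\ \to\ \Box\Diamond(s\wedge a\wedge\bigcirc s')\big)\Big]\to\Diamond G, \tag{1}$$
where a set of actions stands for its disjunction. With $s$ ranging over the reachable states, its size is $N\cdot\mathrm{poly}(|P_c|)$. Its counterexamples have length $O(N^3)$, because the recurrent transitions of any trajectory are covered by a closed walk of that length that uses no others.

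The upper bound depends on how much fair and adversarial behavior can occur together. A state $s$ is **branching** under $\pi$ if $|F(\pi(s),s)|\ge2$. For an infinite trajectory $\tau$, let $\mathit{fair}(\tau)$ count the recurrent branching states whose action is fair in $\tau$, and let $\mathit{adv}(\tau)$ count the other recurrent branching states.

**Definition 3.** The **mixing number** of $P_c$ is the maximum of $\min\{\mathit{fair}(\tau),\mathit{adv}(\tau)\}$ over all fair infinite trajectories $\tau$ of all policies. It is $0$ if there are none.

To classify patterns of assumptions, we group actions into types, such as action schemas.

**Definition 4.** A **signature** consists of a finite set $\mathcal T$ of types, a subset $\mathcal T_{nd}$, and a set of pairs $A/B$ with $A\subseteq\mathcal T_{nd}$ and $B\subseteq\mathcal T\setminus A$. A problem **has** the signature if its actions can be typed so that

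1. non-deterministic actions have types in $\mathcal T_{nd}$, and
2. $C$ has exactly one assumption for each pair $A/B$, made of the non-deterministic actions with type in $A$ and the actions with type in $B$.

Fairness of a type for $I\subseteq\mathcal T$ is defined as for actions. The signature is **mixed** if some $I\subseteq\mathcal T$ contains two types from $\mathcal T_{nd}$, one fair for $I$ and the other not.

## Example

Rodriguez et al. consider a problem where action $a$ leads from $s_0$ to $s_1$ or $s_2$, and action $b$ leads from each of these to $s_0$ or the goal $g$. They study eight sets of assumptions, writing $a$ for $\{a\}/\emptyset$. Read as signatures over two non-deterministic types, the sets split as follows.

| Not mixed | Mixed |
|---|---|
| $C_1=\{\}$ | $C_3=\{a\}$ |
| $C_2=\{a,\ b\}$ | $C_4=\{b\}$ |
| $C_5=\{a/b\}$ | $C_6=\{a,\ b/a\}$ |
| $C_8=\{a/b,\ b/a\}$ | $C_7=\{b,\ a/b\}$ |

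Under $C_4$, a policy solves this problem iff it picks the applicable action in each of $s_0,s_1,s_2$. Hence $\Box(g\vee a\vee b)$ is a specification, although it says nothing about fairness. Lower bounds for formulas equivalent to (1) therefore do not carry over to specifications.

## Small Specifications

The upper bound has two steps. We show that a trajectory can carry the run of a space-bounded program that inspects the policy. We then give a program that detects failure.

**Definition 5.** A **checker** consists of propositional formulas $\mathit{Init}(c)$, $\mathit{Step}(c,c')$ and $\mathit{Acc}(c)$ over strings of $\mu$ bits. An **accepting run** is a sequence $c_0,\dots,c_d$ with $\mathit{Init}(c_0)$, $\mathit{Step}(c_i,c_{i+1})$ for $i<d$, and $\mathit{Acc}(c_d)$.

One bit $j(p)$ is reserved for each $p\in At\cup Act$. In each of $c_1,\dots,c_d$, the reserved bits must spell a state $s$ and an action $a$ applicable in $s$. These pairs are the **claims** of the run. A claim $(s,a)$ is **true of $\pi$** if $\pi$ reaches $s$ and $\pi(s)=a$.

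A non-deterministic program with polynomial memory and an instruction "claim $(s,a)$" gives a checker of polynomial size, by the usual encoding of Turing machine steps. The reserved bits form a register. It starts with a guessed pair, and each claim overwrites it in one step.

**Lemma 6.** From $P$ and a checker, one can compute in polynomial time an LTL formula $\beta$ such that, for every policy $\pi$:

1. If a $\pi$-trajectory satisfies $\beta$, there is an accepting run whose claims are true of $\pi$.
2. Let $R$ be a set of states reached by $\pi$ that induces a strongly connected subgraph of the policy graph. Suppose that $R$ contains a branching state $h$ and all its successors. If an accepting run $c_0,\dots,c_d$ makes only claims $(s,\pi(s))$ with $s\in R$, then some $\pi$-trajectory satisfies $\beta$ and is a lasso of length $O(\mu(d+1)N)$.

*Proof.* Let $p^{a,i}$ be $\top$, $\bot$ or $p$, according to whether the $i$-th effect of $a$ makes $p$ true, makes it false, or leaves it unchanged. Define
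$$\begin{aligned}
\mathit{one}&=\bigvee_{a\in Act}\Big(a\wedge\neg\bigwedge_{p\in At}(\bigcirc p\leftrightarrow p^{a,1})\Big),\\
\mathit{last}&=\mathit{one}\wedge\bigcirc\Box\neg\mathit{one},\\
\mathit{hub}&=\Diamond\mathit{last}\wedge\bigwedge_{p\in At}\big(p\leftrightarrow\Diamond(\mathit{last}\wedge p)\big).
\end{aligned}$$
The formula $\mathit{one}$ holds when a step does not go to the result of the first effect. Suppose that there is a last such step, taken from a state $h$. Then $\mathit{hub}$ holds exactly at the visits to $h$ up to and including that step. The formula thus refers to $h$ without naming it.

Write $\bigcirc_\theta\psi$ for $\bigcirc(\neg\theta\ \mathsf U\ (\theta\wedge\psi))$, which evaluates $\psi$ at the next position satisfying $\theta$. Define
$$\begin{aligned}
\mathit{start}&=\mathit{hub}\wedge\mathit{one}\wedge\bigcirc_{hub}\mathit{one},\\
b_j&=(\bigcirc_{hub})^{2j+1}\mathit{one},\qquad b'_j=\bigcirc_{start}\,b_j\qquad(1\le j\le\mu),\\
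\mathit{match}&=\bigwedge_{p\in At\cup Act}(p\leftrightarrow b'_{j(p)}),\\
\mathit{ok}&=\bigcirc_{start}\top\wedge\mathit{Step}(b,b')\wedge\big(\mathit{match}\vee\bigcirc(\neg\mathit{start}\ \mathsf U\ (\neg\mathit{start}\wedge\mathit{match}))\big),\\
\beta&=\Diamond\Big(\mathit{start}\wedge\mathit{Init}(b)\wedge\big((\mathit{start}\to\mathit{ok})\ \mathsf U\ (\mathit{start}\wedge\mathit{Acc}(b))\big)\Big).
\end{aligned}$$
Since $\psi$ occurs only once in $\bigcirc_\theta\psi$, the formula $\beta$ has polynomial length even when written out in full.

**Part 1.** Let $t_0<\dots<t_d$ be the $\mathit{start}$ positions from the witness of the outer $\Diamond$ to the witness of its until. Let $c_i$ be the value of $b$ at $t_i$. Then $\mathit{Init}(c_0)$ and $\mathit{Acc}(c_d)$ hold. Throughout $[t_i,t_{i+1})$, the value of $b'$ is $c_{i+1}$. So $\mathit{ok}$ at $t_i$ gives $\mathit{Step}(c_i,c_{i+1})$, and it gives a position that shows the claim of $c_{i+1}$. That claim is therefore true of $\pi$.

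**Part 2.** An *excursion* is a non-empty path in $R$ from $h$ to $h$ with no visit to $h$ in between. Its bit is the value of $\mathit{one}$ at its first step. Excursions with either bit exist, since $h$ is branching and its successors lie in $R$. Every state of $R$ also lies on some excursion. By using shortest paths, all these excursions can be taken of length at most $2N$.

The trajectory first follows a shortest path to $h$. For each $i=0,\dots,d$, it then makes a block of excursions with the bits
$$1\ 1\ 0\quad c_i[1]\ 0\quad c_i[2]\ 0\ \cdots\ c_i[\mu]\ 0\quad *\ 0 .$$
For $i<d$, the excursion marked $*$ visits the state claimed by $c_{i+1}$, and its bit may be either value. For $i=d$ it is arbitrary. After the last block, the trajectory leaves $h$ by a step satisfying $\mathit{one}$, and from then on it always follows first effects. It stops or repeats a state within $N$ further steps.

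The last $\mathit{one}$ step is taken from $h$, so $\mathit{hub}$ marks that step and the beginnings of the excursions. Two consecutive bits 1 occur only at the beginning of a block. Thus $\mathit{start}$ marks exactly the blocks, and $b$ has value $c_i$ at the beginning of block $i$. The excursion $*$ supplies the position required by $\mathit{match}$. Hence $\beta$ holds. ∎

The next checker uses the inductive counting method of Immerman (1988) and Szelepcsényi (1988). What matters here is that the method can certify that a set of states has no exit while making claims only about states inside the set.

**Lemma 7.** From $P_c$ and $r\ge0$, one can compute in time $\mathrm{poly}(|P_c|,r)$ a checker such that, for every policy $\pi$:

1. If an accepting run has only claims true of $\pi$, then $\pi$ does not solve $P_c$.
2. If $\tau$ is a fair infinite $\pi$-trajectory with $\min\{\mathit{fair}(\tau),\mathit{adv}(\tau)\}\le r$, there is an accepting run of length $2^{O(|At|)}\mathrm{poly}(|P_c|,r)$ whose claims are pairs $(s,\pi(s))$ with $s$ recurrent in $\tau$.

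*Proof.* The program guesses a set $I\subseteq Act$ and one of two cases.

**Case 1: few fair states.** The program guesses a list of at most $r$ state-action pairs. It then guesses a non-empty closed walk step by step, claiming each state-action pair on it. It accepts if

- the actions on the walk are exactly those in $I$,
- every branching pair on the walk whose action is fair for $I$ is listed, and
- the walk takes every transition of every listed pair.

It needs to store only $I$, the list, two states, and flags for the actions and the listed transitions.

If the claims are true, reaching the walk and repeating it forever gives a fair trajectory that misses the goal. Conversely, if $\mathit{fair}(\tau)\le r$, the program accepts a walk of length $O(N^3)$ that covers exactly the recurrent transitions of $\tau$.

**Case 2: few adversarial states.** The program guesses a state $s_*$ and at most $r$ triples $(s,a,S)$ with distinct states $s$, where $a$ is not fair for $I$ and $\emptyset\ne S\subseteq F(a,s)$. Let $\Gamma$ be the policy graph in which, for each listed triple with $\pi(s)=a$, the state $s$ keeps only its edges into $S$. Let $R_d$ be the set of states within distance $d$ of $s_*$ in $\Gamma$, and let $R=\bigcup_dR_d$.

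Given $|R_d|$, the program can *enumerate* $R_d$. It guesses $|R_d|$ states in increasing order. For each, it guesses a path in $\Gamma$ of length at most $d$ from $s_*$, and claims the action at every state of the path, including the last. If the claims are true, this produces exactly the states of $R_d$ with their actions.

The program starts from $|R_0|=1$. To obtain $|R_{d+1}|$, it performs one enumeration for each of the $2^{|At|}$ states $s'$. It counts $s'$ if $s'$ is an enumerated state or a $\Gamma$-successor of one. When the count stops growing, $R_d=R$. A final enumeration checks that the actions used in $R$ are exactly those in $I$, and guesses, with claims, a path in $\Gamma$ from each state back to $s_*$. The memory used is polynomial.

Suppose that the program accepts with true claims. Then $R$ is strongly connected in $\Gamma$, and each of its states has an outgoing edge. Take a trajectory that reaches $s_*$ and then follows the edges of $\Gamma$ in $R$, using each infinitely often. Its recurring actions are exactly $I$, and no state whose action is fair for $I$ has lost an edge. So it is fair and misses the goal.

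Conversely, let $\mathit{adv}(\tau)\le r$. Choose $I$ to be the recurring actions of $\tau$, and $s_*$ to be a recurrent state. List the states counted by $\mathit{adv}(\tau)$, each with its action and the targets of its recurrent transitions. The edges of $\Gamma$ that leave recurrent states are then exactly the recurrent transitions. So $R$ is the set of recurrent states, and the program accepts within the stated time, making claims only about $R$. ∎

**Theorem 8.** Given $P_c$ and an upper bound $r$ on its mixing number, a specification of $P_c$ can be computed in time $\mathrm{poly}(|P_c|,r)$. Its counterexamples have length $2^{O(|At|)}\mathrm{poly}(|P_c|,r)$.

*Proof.* The formula $\mathit{br}=\bigvee_a\big(a\wedge\bigvee_{i,p}\neg(p^{a,1}\leftrightarrow p^{a,i})\big)$ holds at branching states. Let
$$\beta_0=\Box\neg G\wedge\bigwedge_{A/B\in C}\big(\Box\Diamond(\mathit{br}\wedge A)\to\Box\Diamond B\big).$$
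A trajectory $\tau$ satisfies $\beta_0$ iff it misses the goal and either is finite or has $\mathit{fair}(\tau)=0$. Every such trajectory is fair. Let $\beta$ be the formula of Lemma 6 for the checker of Lemma 7. We show that $\varphi=\neg\beta_0\wedge\neg\beta$ is a specification.

**Forward implication.** Let $\pi$ be a solution. No $\pi$-trajectory satisfies $\beta_0$, as it would be fair and miss the goal. None satisfies $\beta$, by Part 1 of the two lemmas.

**Backward implication.** Let $\pi$ have a fair trajectory $\tau$ that misses the goal. We may take $\tau$ to be a lasso of length $O(N^3)$. If $\tau$ satisfies $\beta_0$, it is a counterexample. Otherwise it has a recurrent branching state $h$ with a fair action, and all successors of $h$ are recurrent. Part 2 of the two lemmas, applied to the recurrent states of $\tau$, gives a trajectory of the stated length that satisfies $\beta$. ∎

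**Theorem 9.** Strong, strong-cyclic, and QNP problems have specifications computable in polynomial time.

*Proof.* All three have mixing number $0$. Strong problems have $\mathit{fair}(\tau)=0$, and strong-cyclic problems have $\mathit{adv}(\tau)=0$.

For a QNP, suppose that a fair trajectory has a recurrent state whose action is fair by the assumption for variable $X$. That state has $X>0$, and it has a recurrent successor with $X=0$. So $X$ is incremented infinitely often, which contradicts the condition of the assumption. Hence $\mathit{fair}(\tau)=0$. ∎

The new case in Theorem 9 is the strong-cyclic one. Its proof relies on the policy giving the same answer whenever a state is inspected. We make no claim that the formula is sound for strategies with memory, such as those returned by LTL synthesis tools.

## Pebbling

The lower bound uses two lemmas that adapt known results in complexity theory. We prove them in the form needed.

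A **pebbling** of a directed acyclic graph is a sequence of vertex sets, called configurations. Each step does nothing, removes one pebble, or places one pebble on a vertex $v$ whose predecessors $\mathit{pred}(v)$ all have pebbles. The following construction is a variant of that of Paul, Tarjan, and Celoni (1977).

**Lemma 10.** For $k=2^n$, $n\ge1$, there is an acyclic graph with $O(kn^2)$ vertices, in-degree at most 2, and a sink $\rho$, such that every pebbling that starts empty and pebbles $\rho$ has a configuration of size at least $k$. Vertices have names of $O(n)$ bits, from which their predecessors are computable in time $\mathrm{poly}(n)$.

*Proof.* A Beneš network consists of two butterflies placed back to back. It has $2^d$ inputs, $2^d$ outputs, $(2d+1)2^d$ vertices and in-degree at most 2. Every bijection from its inputs to its outputs is realized by vertex-disjoint paths (Leighton 1992, Section 3.2).

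To *link* a vertex list $W$ to a list $W'$, add a fresh Beneš network of the least sufficient width. Then add edges from $W$ to distinct inputs, and from distinct outputs to $W'$. Any two subsets of $W$ and $W'$ of equal size are now joined by disjoint paths.

Say that an interval of a pebbling *touches* a vertex if one of its configurations contains the vertex.

> (∗) Let $W$ be linked to $W'$. An interval that starts with at most $c$ pebbles and touches $c+1$ vertices of $W'$ touches all but at most $c$ vertices of $W$.

Otherwise, join $c+1$ untouched vertices of $W$ to $c+1$ touched vertices of $W'$ by disjoint paths. One path is initially free of pebbles. The first pebble placed on it must go on its first vertex, a contradiction.

We define graphs $H_k$ with lists $\mathit{In}$ and $\mathit{Out}$ of $16k$ inputs and $16k$ outputs. In $H_1$, the list $\mathit{In}$ is linked to $\mathit{Out}$. The graph $H_{2k}$ has new lists $\mathit{In}$ and $\mathit{Out}$, two copies $H'$ and $H''$ of $H_k$, and five links:
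$$\mathit{In}\to\mathit{In}',\qquad \mathit{In}\to\mathit{In}'',\qquad \mathit{In}\to\mathit{Out},\qquad \mathit{Out}'\to\mathit{In}'',\qquad \mathit{Out}''\to\mathit{Out}.$$
The in-degree is at most 2, and each level of the recursion contributes $O(kn)$ vertices. A vertex is named by the sequence of copies containing it and its position in a list or link. Its predecessors can be read off this name.

**Claim.** A pebbling of $H_k$ that starts with at most $2k$ pebbles and touches $4k$ outputs has an interval that touches $14k$ inputs and keeps at least $k$ pebbles throughout.

For $k=1$, end the pebbling at its last configuration that contains an output. If no configuration is empty, apply (∗) with $c=2$. Otherwise apply (∗) with $c=0$ from the last empty configuration, and take the interval that follows it.

For the inductive step, take a pebbling of $H_{2k}$ that starts with at most $4k$ pebbles and touches $8k$ outputs. Suppose that no interval touches $28k$ inputs while keeping at least $2k$ pebbles. Call a configuration *light* if it has at most $2k$ pebbles.

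Let $W'$ be one of $\mathit{In}'$, $\mathit{In}''$ and $\mathit{Out}$. Every interval that touches $4k+1$ vertices of $W'$ contains a light configuration. If one did not, extend it back to the preceding light configuration, which has exactly $2k$ pebbles, or to the beginning if there is none. The extended interval keeps at least $2k$ pebbles, and by (∗) with $c=4k$ it touches $28k$ inputs.

So an interval that touches $q>4k$ vertices of $W'$ has a suffix that starts light and touches at least $q-4k$ of them. We use this three times, each time followed by (∗) with $c=2k$.

1. A suffix of the whole pebbling starts light and touches $4k$ vertices of $\mathit{Out}$, hence $14k$ of $\mathit{Out}''$. By induction, it has an interval $J''$ that touches $14k$ vertices of $\mathit{In}''$ and keeps $k$ pebbles on $H''$.
2. A suffix of $J''$ starts light and touches $10k$ vertices of $\mathit{In}''$, hence $14k$ of $\mathit{Out}'$. By induction, it has an interval $J'$ that touches $14k$ vertices of $\mathit{In}'$ and keeps $k$ pebbles on $H'$.
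3. A suffix of $J'$ starts light and touches $10k$ vertices of $\mathit{In}'$, hence $30k$ inputs.

The last interval keeps at least $2k$ pebbles. This contradiction proves the claim.

Finally, add a path of $16k$ new vertices ending in $\rho$, with an edge from the $j$-th output of $H_k$ to its $j$-th vertex. Pebbling $\rho$ from the empty configuration touches all outputs, so the claim applies. ∎

Fix this graph for $n\ge3$. Let $V$ be its vertex set and $V'=V\setminus\{\rho\}$. Let $m$ be the least power of two with $m\ge200|V|/k$, so that $m=O(n^2)$. The elements of $[m]$ are called **labels**.

Let $\mathcal Y=\{0,1\}^{V'\times[m]}$. For $x\in[m]^{V'}$ and $y\in\mathcal Y$, define $y\circ x\in\{0,1\}^{V'}$ by $(y\circ x)_v=y(v,x(v))$. For $\alpha\in\{0,1\}^{V'}$, write $\alpha_W=\prod_{u\in W}\alpha_u$, and let
$$e_v(\alpha)=(1-\alpha_v)\,\alpha_{\mathit{pred}(v)}\quad(v\in V'),\qquad e_\rho(\alpha)=\alpha_{\mathit{pred}(\rho)} .$$
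Thus $e_v=1$ says that $v$ is false although all its predecessors are true, where $\rho$ always counts as false.

The next lemma is a version of the lifted pebbling bound of de Rezende et al. (2020). Its proof uses their connection between reversible pebbling and polynomial degree, and Fourier analysis in the spirit of Chan and Potechin (2014).

**Lemma 11.** Let $\mathcal K$ be a family of subsets of $\mathcal Y$. Suppose that for every $x$, the set $\mathcal Y$ can be partitioned into members of $\mathcal K$, each contained in $\{y:e_v(y\circ x)=1\}$ for some $v\in V$. Then $|\mathcal K|\ge2^{k-5}$.

*Proof.* A *toggle* adds or removes a vertex of $V'$ whose predecessors are all present. Let $\mathcal U$ be the family of sets reachable from $\emptyset$ by toggles, using only sets of size at most $k-2$. By Lemma 10, no member of $\mathcal U$ contains $\mathit{pred}(\rho)$.

Define a linear functional $D$ on the real functions of $\alpha$ by $D(\alpha_U)=1$ for $U\in\mathcal U$, and $D(\alpha_U)=0$ otherwise. Then $D(1)=1$, and $D(e_\rho\alpha_W)=0$ for all $W$. For $v\in V'$, the function $e_v\alpha_W$ is zero if $v\in W$. Otherwise it equals $\alpha_U-\alpha_{U\cup\{v\}}$ with $U=W\cup\mathit{pred}(v)$. When $|W|\le k-5$, these two sets have size at most $k-2$ and differ by a toggle, so $D(e_v\alpha_W)=0$. In every case $|D(e_v\alpha_W)|\le1$.

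The character $\chi_T=\prod_{u\in T}(1-2\alpha_u)$ expands as $\sum_{W\subseteq T}(-2)^{|W|}\alpha_W$. Therefore, for all $v\in V$,
$$|D(e_v\chi_T)|\le3^{|T|},\qquad\text{and}\qquad D(e_v\chi_T)=0\ \text{ if }|T|\le k-5. \tag{2}$$

For $K\subseteq\mathcal Y$, let $\widehat K(J)=\mathbb E_y\big[1_K(y)(-1)^{\sum_{j\in J}y_j}\big]$, with $y$ uniform. Put $T^x=\{(u,x(u)):u\in T\}$. Then
$$p_{K,x}(\alpha):=\Pr_y[\,y\in K\mid y\circ x=\alpha\,]=\sum_{T\subseteq V'}\widehat K(T^x)\,\chi_T(\alpha).$$
For the cells $K$ of the partition for $x$, these functions sum to 1. Each of them satisfies $p_{K,x}=e_v\,p_{K,x}$ for some $v$. Applying $D$ and (2) gives
$$1\le\sum_{K\in\mathcal K}\ \sum_{|T|\ge k-4}3^{|T|}\,|\widehat K(T^x)| . \tag{3}$$

Now average over a uniform $x$. For $|T|=t$, the sets $T^x$ range over $\binom{|V'|}{t}m^t$ distinct sets. By Cauchy–Schwarz and Parseval's identity, for $t\ge k-4\ge k/2$,
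$$\sum_{|T|=t}\mathbb E_x|\widehat K(T^x)|\le m^{-t}\sqrt{\tbinom{|V'|}{t}m^t}\le\Big(\frac{\mathrm e\,|V|}{tm}\Big)^{t/2}\le\Big(\frac{\mathrm e}{100}\Big)^{t/2}\le6^{-t}.$$
So (3) yields $1\le|\mathcal K|\sum_{t\ge k-4}2^{-t}=|\mathcal K|\,2^{5-k}$. ∎

## A Hard Family of Problems

Fix a mixed signature. Take a set $I$ of types, and types $t_f,t_a\in I\cap\mathcal T_{nd}$, such that $t_f$ is fair for $I$ and $t_a$ is not.

A **checkpoint** is a pair $(v,\lambda)$, where $v\in V$ and $\lambda$ gives a label to $v$ and to each of its predecessors. The label of $\rho$ is always 1. The problem $P_n$ runs the following loop.

1. Take one deterministic step of each type in $I$. Set $(v,i):=(\rho,1)$.
2. Set $\lambda(v):=i$. Choose the labels $\lambda(u)$ of the predecessors of $v$ bit by bit, with non-deterministic actions of type $t_a$.
3. At the checkpoint $(v,\lambda)$, the agent chooses between *quit*, which reaches the goal, and *go*.
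4. If $v$ has no predecessors, return to line 1. Otherwise an action of type $t_f$ chooses a predecessor $u$. Set $(v,i):=(u,\lambda(u))$ and return to line 2.

All other actions are deterministic and have type $t_a$.

The atoms hold a program counter, a vertex name, three labels, and work bits. Predecessors and register updates are computed by circuits of size $\mathrm{poly}(n)$. The circuits are evaluated gate by gate, by actions with mutually exclusive preconditions. Work bits and unused labels are cleared before each choice.

Each checkpoint is then a single state, and every other reachable non-goal state has exactly one applicable action. There are at most $|V|m^3=O(2^nn^8)$ checkpoints, and $\mathrm{poly}(n)$ steps between choices. So $P_n$ is computable in time $\mathrm{poly}(n)$, and $2^n\le N\le2^n\,\mathrm{poly}(n)$.

For a set $X$ of checkpoints, let $\pi_X$ be the policy that goes on at $X$, quits at all other checkpoints, and does the applicable action elsewhere. Say that $X$ **derives** $(v,i)$ if it contains a checkpoint $(v,\lambda)$ with $\lambda(v)=i$ such that $X$ derives $(u,\lambda(u))$ for every $u\in\mathit{pred}(v)$.

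**Lemma 12.** The policy $\pi_X$ fails to solve $P_n$ iff $X$ derives $(\rho,1)$.

*Proof.* The graph is acyclic, so an infinite trajectory executes line 1 infinitely often. Its recurring types are exactly $I$. Hence the choices in line 4 are fair and those in line 2 are not.

**Forward implication.** A fair trajectory that misses the goal is infinite. We show, in topological order, that every pair $(v,i)$ with which it enters line 2 infinitely often is derived. Some checkpoint $(v,\lambda)$ with $\lambda(v)=i$ is recurrent, and so belongs to $X$. By fairness, line 2 is entered infinitely often with each pair $(u,\lambda(u))$ for $u\in\mathit{pred}(v)$. These pairs are derived by induction, and hence so is $(v,i)$. This applies to $(\rho,1)$.

**Backward implication.** Fix one witnessing checkpoint for each derived pair. Resolve line 2 according to these witnesses, and at each state of line 4 take the outcomes in turn. The resulting trajectory is fair and never quits. ∎

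Two families of policies will be used.

- For $x\in[m]^{V'}$, let $X_x$ contain the checkpoints whose labels agree with $x$, one for each vertex. It derives $(\rho,1)$, so $\pi_{X_x}$ is not a solution.
- For $y\in\mathcal Y$, put $y(\rho,1)=0$. Let $X^y$ contain every checkpoint $(v,\lambda)$ except those with $y(v,\lambda(v))=0$ and $y(u,\lambda(u))=1$ for all $u\in\mathit{pred}(v)$. Subsets of $X^y$ derive only pairs on which $y$ is 1. So $\pi_X$ is a solution for every $X\subseteq X^y$.

By construction,
$$\text{the checkpoint of $X_x$ at $v$ lies outside $X^y$}\iff e_v(y\circ x)=1. \tag{4}$$

## Lower Bounds

We prove the bound first for automata. A non-deterministic Büchi automaton **detects failure** in a problem if, for every policy $\pi$, it accepts some $\pi$-trajectory exactly when $\pi$ is not a solution.

The product of the automaton with $\pi$ has nodes $(s,q)$, for reachable states $s$ and automaton states $q$. It has an edge from $(s,q)$ to $(s',q')$ if $s'$ can follow $s$ under $\pi$, and the automaton can move from $q$ to $q'$ on the letter shown at $s$. A state where trajectories end follows itself. The edges that leave $(s,q)$ depend on $\pi$ only through $\pi(s)$.

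An **accepting lasso** of length $d$ is a path $w_0,\dots,w_d$ from an initial node such that $w_d=w_f$ is accepting for some $f<d$. One exists iff some $\pi$-trajectory is accepted. Logarithms are in base 2.

**Theorem 13.** Let an automaton with $Q$ states detect failure in $P_n$. If every non-solution has an accepting lasso of length at most $\ell$, where $\ell\ge2$, then
$$\lceil\log\ell\rceil\cdot\log(4N^3Q^2)\ \ge\ 2^n-5 .$$
In particular, every automaton that detects failure in $P_n$ has $2^{\Omega(2^{n/2})}$ states.

*Proof.* Fix $x$, and take an accepting lasso $w_0,\dots,w_d$ for $\pi_{X_x}$, with $w_d=w_f$ and $d\le\ell$. The automaton may accept a trajectory that reaches the goal, so the lasso may quit, but it does so at most once. Let $z$ be the checkpoint where it quits, or $z=\bot$ if there is none.

For $y\in\mathcal Y$, let $\Pi_y$ be the product of the automaton with the policy $\pi_{X^y\setminus\{z\}}$. Define sets $Y_0,\dots,Y_d\subseteq\mathcal Y$ as follows.

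- For $t\le f$, put $y\in Y_t$ if $w_t$ is reachable in $\Pi_y$.
- For $t>f$, put $y\in Y_t$ if $w_f$ is reachable in $\Pi_y$ and has a non-empty path to $w_t$ there.

Then $Y_0=\mathcal Y$. Also $Y_d=\emptyset$, because each policy $\pi_{X^y\setminus\{z\}}$ is a solution.

Suppose that $y\in Y_t\setminus Y_{t+1}$. The edge from $w_t$ to $w_{t+1}$ is then missing from $\Pi_y$. So the two policies differ at the state of $w_t$, which must be a checkpoint. It is not $z$, since both policies quit at $z$. It therefore belongs to $X_x$ and not to $X^y$. By (4), each non-empty difference satisfies
$$Y_t\setminus Y_{t+1}\subseteq\{y:e_v(y\circ x)=1\}, \tag{5}$$
where $v$ is the vertex of that checkpoint.

Given $y$, run a binary search that maintains indices $i<j$ with $y\in Y_i$ and $y\notin Y_j$. After at most $\lceil\log\ell\rceil$ membership tests, it reaches $j=i+1$. The outcomes of the search partition $\mathcal Y$. Each cell is contained in a difference as in (5), and is an intersection of $\lceil\log\ell\rceil$ sets $Y_t$ or their complements, with repetitions allowed.

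We count the cells that can arise as $x$ varies. Each set $Y_t$ is determined by $z$ and one or two product nodes, with no further dependence on $x$. There are thus at most $2N(NQ)^2$ such sets, and at most $(4N^3Q^2)^{\lceil\log\ell\rceil}$ cells. Lemma 11 gives the inequality.

For the last statement, shortest accepting lassos have length at most $2NQ$. Since $\log N=O(n)$, we get $(\log Q+n)^2=\Omega(2^n)$. ∎

In the next theorem, $|\varphi|$ counts distinct subformulas, so sharing subformulas does not avoid the bounds.

**Theorem 14.** Fix a mixed signature, and let $\varphi$ be a specification of its problem $P_n$. Then:

1. $|\varphi|=\Omega(2^{n/2})$, which is at least $\sqrt N/\mathrm{polylog}\,N$.
2. If $\varphi$ has counterexamples of length $L$, then $(|\varphi|+n)\log(2|\varphi|L)=\Omega(2^n)$.
3. If $\varphi$ has counterexamples of length $2^{n^c}$ for a constant $c\ge1$, then $|\varphi|=\Omega(2^n/n^c)$, which is at least $N/\mathrm{polylog}\,N$.

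*Proof.* The tableau construction turns $\neg\varphi$ into an equivalent generalized Büchi automaton with $2^{O(|\varphi|)}$ states and $O(|\varphi|)$ acceptance sets. On any model of $\neg\varphi$, labeling each position with its true subformulas gives an accepting run (Vardi and Wolper 1994). A deterministic counter over the acceptance sets turns it into an ordinary Büchi automaton with $Q=2^{O(|\varphi|)}$ states. This automaton detects failure, so Part 1 follows from Theorem 13.

On a lasso $uv^\omega$, the labeling is periodic from position $|u|$ with period $|v|$. The counter value repeats within $O(|\varphi|)$ copies of $v$. A counterexample of length $L$ thus gives an accepting lasso of length $O(|\varphi|L)$, and Part 2 follows.

For Part 3, either $|\varphi|\ge2^n$, or $\log(2|\varphi|L)=O(n^c)$ and Part 2 applies. ∎

On $P_n$, formula (1) has size $N\,\mathrm{polylog}\,N$ and counterexamples of length $O(N^3)$. It is therefore optimal, up to polylogarithmic factors, among specifications whose counterexamples have length quasi-polynomial in $N$.

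Part 1 also holds if $\varphi$ may use auxiliary propositions and must hold for all their valuations, since they can be projected out of the automaton for $\neg\varphi$. This covers GR(1) encodings that preserve the solutions, keep the moves of the problem, and add variables that monitor the trajectory.

The problems $P_n$ are easy to solve, as the agent can quit at once, but Part 1 has a consequence for plan existence too. Remove *quit*, and let the goal be any set $Z$ of checkpoints. Suppose that an LTL assumption $\psi$, chosen independently of $Z$, preserves plan existence for every $Z$. That is, all fair trajectories of the domain visit $Z$ iff all those that satisfy $\psi$ do. Then $\psi\to\Diamond G$ gives the right verdict on every policy $\pi_X$ of $P_n$. The proof uses no other policies, so $|\psi|=\Omega(2^{n/2})$.

## Dichotomy

**Theorem 15.** For every signature, one of the following holds.

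1. The signature is not mixed, and all its problems have specifications computable in polynomial time.
2. The signature is mixed, and for some $\varepsilon>0$ it has arbitrarily large problems $P_c$ whose specifications all have size at least $2^{|P_c|^\varepsilon}$.

*Proof.* Suppose that the signature is not mixed. Let $I$ be the set of recurring types of an infinite trajectory. The action at a recurrent branching state has its type in $I\cap\mathcal T_{nd}$, and it is fair iff that type is fair for $I$. So either all these actions are fair or none is. The mixing number is 0, and Theorem 8 applies.

If the signature is mixed, apply Theorem 14 and $|P_n|\le\mathrm{poly}(n)$. ∎

## Related Work

The work draws on LTL encodings of fairness, linear-time methods for probabilistic termination, and monotone complexity.

Aminof, De Giacomo, and Rubin (2020) observe that the usual formula for state-action fairness is exponential in a compact domain, and they work with Rabin automata instead. Bonet et al. (2017) give small LTL constraints for QNPs, of which our $\beta_0$ is a variant. Safra and Vardi (1989) show that translating Streett automata, whose acceptance conditions are strong fairness conditions, into Büchi automata has exponential cost. Their bound concerns preserving a language. Theorem 9 shows that preserving only the memoryless solutions can be much cheaper. We know of no earlier lower bound under this weaker requirement.

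Strong-cyclic solutions are usually described by the CTL formula $\mathsf{AG\,EF}\,G$ (Daniele, Traverso, and Vardi 1999), which has no LTL equivalent over arbitrary transition systems. Theorem 9 is consistent with this, since its formula depends on the problem. Esparza, Gaiser, and Kiefer (2012) reduce almost-sure termination of a finite Markov chain to termination on the runs that contain a certain word of coin outcomes. That word depends on the chain and has length $O(N^2)$. Our formula serves all policies at once and is polynomial in the compact description. It encodes computations in the manner of Sistla and Clarke (1985), but writes them in action outcomes rather than in fresh propositions.

The derivation problem of Lemma 12 is an instance of the generation problem studied by Raz and McKenzie (1999) and Chan and Potechin (2014). Binary search as a route to length-space tradeoffs appears in Huynh and Nordström (2012). We do not claim these methods or the ideas of Lemmas 10 and 11 as new. Our contribution to the lower bound is the construction that forces an arbitrary linear-time specification to perform such a monotone computation.

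Our bounds do not cover reductions that change the moves of the game. They therefore do not rule out an extension of the Büchi-game encoding of D'Ippolito, Rodríguez, and Sardiña (2018) to conditional fairness, a possibility raised by Rodriguez et al. They show that a polynomial encoding that preserves the solutions cannot be obtained only by adding a formula and monitor variables to the original problem.

## Summary

We have studied the size of LTL formulas that capture the memoryless solutions of FOND⁺ problems. Polynomial size suffices for strong, strong-cyclic, and QNP problems, and whenever the mixing number is polynomially bounded. Every signature that lets fair and adversarial actions recur together has problems that require exponential size. On these problems, the state-by-state translation is optimal up to polylogarithmic factors among specifications with counterexamples of quasi-polynomial length. Without that restriction we have proved only $\sqrt N/\mathrm{polylog}\,N$, and the gap to $N$ remains open.
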